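# TOPOLOGY OF ENTIRE MINIMIZERS AND THE TURNPIKE PROPERTY FOR MULTIPLE INTEGRALS WITH VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimizers of $\int f(u,\nabla u)\,dx$, where $u:\mathbb R^d\to\mathbb R^n$ and the integrand is convex in the gradient, has growth of order $p>1$ in $(u,\nabla u)$, and satisfies a continuity condition. For every such $f$, we prove that the set of entire minimizers with uniformly locally bounded energy is $(d-1)$-connected in the sense of shape: spheres of dimension less than $d$ lying near this set can be contracted near it.

We apply this to the turnpike property when $p>d\ge2$. A turnpike is either a point or has positive two-dimensional Hausdorff measure. An integrand with a periodic entire minimizer that parametrizes an embedded torus has no turnpike. In the $C^k$ topology, $2\le k\le\infty$, the turnpike property is generic if and only if $n=1$; for $n\ge2$ it fails on a nonempty open set. A weak turnpike property, with an exceptional set of surface order, is generic for all $n$ and $k$.

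*2020 Mathematics Subject Classification.* 49J10, 35J50, 35B08, 55P55.

*Key words and phrases.* Entire minimizer, turnpike property, topological defect, generic integrand.

## 1. Introduction

We consider the Dirichlet problem

$$
I^f(Q_T,u)=\int_{Q_T}f(u(x),\nabla u(x))\,dx\to\min,\qquad u=w\ \text{ outside }Q_T, \tag{P}
$$

where $Q_T=[-T,T]^d$ is a large cube and $u,w:\mathbb R^d\to\mathbb R^n$.

For $d=1$, Zaslavski [20] proved that a generic integrand in his spaces has the turnpike property. On every long window far from the endpoints, the values of a solution approximate a compact set $H(f)$ that does not depend on the data. A weak version, allowing exceptional windows, was obtained in [19]. Earlier work on the scalar second order model of Leizarowitz and Mizel [10] relied on periodic optimal trajectories, called Property C in [20].

Periodicity is now known to be typical in a closely related setting. For a Tonelli Lagrangian on a closed manifold and a $C^2$-generic potential, the Aubry set is an equilibrium or a periodic orbit. See Contreras [3] for surfaces and Du, Su and Thieullen [6] in general.

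We ask how general the turnpike phenomenon is when there are several independent variables. The answer comes from a topological theorem valid for every integrand in our class. It shows that embedded periodic minimizers, which are the model turnpikes for $d=1$, obstruct the turnpike property for $d\ge2$.

Fix integers $d,n\ge1$ and a number $p>1$. Write $z=(y,P)\in\mathbb R^n\times\mathbb R^{n\times d}$. Let $\mathfrak A$ be the set of real functions $f(z)$ satisfying the following assumptions.

**(A1)** $f(y,\cdot)$ is convex for each $y$.

**(A2)** There is $a>0$ such that $f(z)\ge a^{-1}|z|^p-a$ for all $z$.

**(A3)** For each $\varepsilon>0$ there is $\Gamma(\varepsilon)>0$ such that, for all $z,z'$,
$$|f(z)-f(z')|\le\varepsilon(1+|z|^p)+\Gamma(\varepsilon)|z-z'|^p .$$

Assumption (A3) implies that $f$ is continuous and $|f|\le C(1+|z|^p)$. It holds whenever $f\in C^1$ and $|Df|\le C(1+|z|)^{p-1}$.

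For $0\le k\le\infty$ set $\mathfrak A_k=\mathfrak A\cap C^k$. Its topology is given by the norm $\|f\|=\sup|f(z)|/(1+|z|^p)$ together with $C^k$ convergence on compact sets. The space $\mathfrak A_k$ is an open subset of a closed cone in a Fréchet space, so it is a Baire space. A property is *generic* if it holds on a countable intersection of open dense sets.

Put $Q(x,r)=x+Q_r$. For $u\in W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb R^n)$ put
$$ju=(u,\nabla u),\qquad \|u\|_*=\sup_x\|ju\|_{L^p(Q(x,1))}.$$
We call $u$ *minimal* in a cube $Q$ if $I^f(Q,u)\le I^f(Q,v)$ for all $v\in W^{1,p}_{\rm loc}$ equal to $u$ outside $Q$. The set of *entire minimizers* is
$$X(f)=\{u:\ \|u\|_*<\infty,\ u\text{ is minimal in every cube}\}.$$
It is a nonempty, compact, translation invariant subset of $\mathcal L=L^p_{\rm loc}(\mathbb R^d;\mathbb R^n)$; see Section 2. Our main result is the following.

**Theorem 1.1.** *Let $p>1$ and $f\in\mathfrak A$. Every neighborhood $\mathcal V$ of $X(f)$ in $\mathcal L$ contains an open neighborhood $\mathcal W$ of $X(f)$ with the following property. Each continuous map from a compact polyhedron of dimension at most $d-1$ into $\mathcal W$ is homotopic in $\mathcal V$ to a constant map.*

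In particular $X(f)$ is connected. If $X(f)$ is a manifold or a polyhedron, it is a retract of a neighborhood, and hence
$$\pi_j(X(f))=0,\qquad 0\le j\le d-1.$$
In general $d-1$ cannot be replaced by $d$ (Example 2).

For $d=1$ the theorem is a counterpart of the chain transitivity of the Mañé set [11, 4]. For $d\ge2$ it is an existence theorem. If a family of entire minimizers has a nontrivial homotopy group in a degree less than $d$, there must be further entire minimizers.

This agrees with the homotopy classification of defects in physics [12]. Minimizing defects have been studied for particular energies, for instance Ginzburg–Landau vortices and hedgehogs [14, 13] and Allen–Cahn triple junctions [16, 2]. Those papers give detailed information on the solutions, which Theorem 1.1 does not. On the other hand, Theorem 1.1 needs no symmetry beyond translation invariance, no smoothness, and no knowledge of the ground states. We are not aware of an earlier result of this generality.

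For the remaining theorems let $p>d$. Functions with $\|u\|_*\le S$ are then uniformly bounded and equicontinuous. A *$(T,K)$-solution* is a solution of (P) with $\|w\|_*\le K$. Denote the Hausdorff metric by $\operatorname{dist}$.

An integrand $f$ has the *turnpike property* if there is a nonempty compact set $H(f)\subset\mathbb R^n$ such that for all $\varepsilon,K>0$ there are $l_0>l>0$ for which
$$\operatorname{dist}\big(H(f),u(Q(x,l))\big)\le\varepsilon \tag{1.1}$$
whenever $T\ge l_0$, $u$ is a $(T,K)$-solution and $x\in Q_{T-l_0}$. For $d=1$ this is the notion of [20].

A *crystal* of $f$ is an entire minimizer of the form $u(x)=U(\Lambda x)$. Here $1\le m\le d$, the linear map $\Lambda:\mathbb R^d\to\mathbb R^m$ is onto, and $U$ is a $C^1$ embedding of $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ into $\mathbb R^n$.

**Theorem 1.2.** *Let $p>d\ge2$, and let $f\in\mathfrak A$ have the turnpike property. Then $f$ has no crystal, and $H(f)$ either is a point or has positive two-dimensional Hausdorff measure.*

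The obstruction given by a crystal can be made stable.

**Theorem 1.3.** *Let $p>d\ge2$, and let $f\in\mathfrak A_\infty$ have a crystal with $U\in C^\infty$. There is $\Phi\in\mathfrak A_\infty$ such that, for each $r>0$, all integrands in some neighborhood of $f+r\Phi$ in $\mathfrak A_2$ have a crystal.*

**Theorem 1.4.** *Let $p>d\ge2$.*

(i) *If $n=1$, then $f\in\mathfrak A$ has the turnpike property if and only if $f(\cdot,0)$ has exactly one minimum point. This property is generic in $\mathfrak A_k$ for $0\le k\le\infty$.*

(ii) *If $n\ge2$ and $2\le k\le\infty$, then $\mathfrak A_k$ contains a nonempty open set of integrands without the turnpike property.*

We do not know whether the turnpike property is generic when $d,n\ge2$ and $k\in\{0,1\}$. The weak turnpike property survives in all cases.

**Theorem 1.5.** *Let $p>d\ge1$, $n\ge1$ and $0\le k\le\infty$. For a generic $f\in\mathfrak A_k$ there is a nonempty compact set $H(f)\subset\mathbb R^n$ with the following property. For all $\varepsilon,K>0$ there are $l,C>0$ such that, for each $T\ge l$ and each $(T,K)$-solution $u$, relation (1.1) holds for all $x\in Q_{T-l}$ outside a set of measure at most $CT^{d-1}$.*

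## 2. Auxiliary results

In Sections 2–4 we fix $p>1$ and $f\in\mathfrak A$, and write $I=I^f$. On a cube, or a finite union of cubes, $I$ is coercive and sequentially weakly lower semicontinuous in $W^{1,p}$ [5]. A *cell* is an integer translate of $[0,1]^d$. A *lattice cube* is a cube that is a union of cells.

A *cutoff* is a Lipschitz function $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Let $\chi_{x,r}$ be a cutoff equal to $1$ on $Q(x,r)$ and to $0$ outside $Q(x,r+1)$. For every cutoff,
$$|j(\chi u+(1-\chi)v)|\le2(|ju|+|jv|). \tag{2.1}$$

**Lemma 2.1.** *For each $K\ge0$ there is $S_K>0$ with the following property. Let $\Omega$ be a cube or $\mathbb R^d$. Suppose that $\|w\|_*\le K$, $\|u\|_*<\infty$, $u=w$ outside $\Omega$, and*
$$I(Q(x,r),u)\le I(Q(x,r),v)+(2r+2)^d$$
*for all $x,r$ and all $v$ equal to $u$ outside $Q(x,r)\cap\Omega$. Then $\|u\|_*\le S_K$.*

*Proof.* We use the classical hole-filling argument. Let $e(r)=\int_{Q(x,r)}|ju|^p$ for $r\ge1$. Compare $u$ with $\chi_{x,r}w+(1-\chi_{x,r})u$ on $Q(x,r+1)$. By the growth bounds and (2.1),
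$$e(r)\le C\big(e(r+1)-e(r)\big)+C(1+K^p)r^d,$$
where $C$ depends only on $f,d,p$. Hence
$$e(r)\le\frac C{C+1}\,e(r+1)+(1+K^p)r^d.$$
Since $e(r)=O(r^d)$, iteration bounds $e(1)$ independently of $u$ and $x$. ∎

Thus $\|u\|_*\le S_K$ for $(T,K)$-solutions and $\|u\|_*\le S_0$ for $u\in X(f)$.

**Lemma 2.2.** *For each $S>0$ there is a bounded, continuous, nondecreasing function $\omega_S:[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that*
$$I(\Pi,\chi u+(1-\chi)v)+I(\Pi,(1-\chi)u+\chi v)\le I(\Pi,u)+I(\Pi,v)+\omega_S(\|u-v\|_{L^p(\Pi)})$$
*for each cell $\Pi$, each cutoff $\chi$, and all $u,v$ with $\|u\|_*,\|v\|_*\le S$.*

*Proof.* Put $P_1=\chi\nabla u+(1-\chi)\nabla v$ and $P_2=(1-\chi)\nabla u+\chi\nabla v$. By convexity,
$$f(u,P_1)+f(u,P_2)\le f(u,\nabla u)+f(u,\nabla v).$$
The jets of the two interpolating functions differ from $(u,P_1)$ and $(u,P_2)$ by at most $2|u-v|$. Also $|(u,\nabla v)-jv|=|u-v|$. By (A3), the required inequality therefore holds with the function
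$$\omega_0(t)=C\inf_{\varepsilon>0}\big(\varepsilon+\Gamma(\varepsilon)t^p\big),$$
where $C$ depends on $S$. This function is nondecreasing, concave in $t^p$, and tends to $0$ as $t\to0$. It is therefore continuous. Take $\omega_S(t)=\omega_0(t')+t'$, where $t'=\min\{t,2S\}$. ∎

Set $\omega=\omega_{S_0}$ and $\delta_0=1/\sup\omega$. For $0\le\delta\le\delta_0$, $w\in\mathcal L$ and a lattice cube $Q$, define
$$J_{\delta,w}(Q,u)=I(Q,u)+\delta\sum_{\Pi\subset Q}\omega(\|u-w\|_{L^p(\Pi)}), \tag{2.2}$$
the sum being over cells. Let $X(\delta,w)$ be the set of $u$ with $\|u\|_*<\infty$ that are minimal for $J_{\delta,w}$ in every lattice cube. Thus $X(0,w)=X(f)$.

**Lemma 2.3.** *Let $\delta_i\to\delta$ in $[0,\delta_0]$ and $w_i,w\in\mathcal L$. Assume that $\delta=0$ or $w_i\to w$. Let $u_i$ be minimal for $J_{\delta_i,w_i}$ in $Q_{r_i}$, where the integers $r_i$ tend to infinity, and let $\sup_i\|u_i\|_*<\infty$. Then a subsequence of $u_i$ converges in $\mathcal L$ to an element of $X(\delta,w)$.*

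*Proof.* Along a subsequence, $u_i\to u$ in $\mathcal L$ and weakly in $W^{1,p}_{\rm loc}$, with $\|u\|_*<\infty$. Let $v=u$ outside $Q_r$, where $r$ is an integer. Put $\chi=\chi_{0,r}$, $A=Q_{r+1}\setminus Q_r$ and $v_i=\chi v+(1-\chi)u_i$. Lemma 2.2 and lower semicontinuity give
$$I(A,v_i)-I(A,u_i)\le I(A,u)-I(A,(1-\chi)u+\chi u_i)+o(1)\le o(1).$$
The penalties of $v_i$ and $u_i$ on $A$ have the same limit. Minimality of $u_i$ in $Q_{r+1}$ therefore yields
$$J_{\delta_i,w_i}(Q_r,u_i)\le J_{\delta_i,w_i}(Q_r,v)+o(1).$$
In the limit, $J_{\delta,w}(Q_r,u)\le J_{\delta,w}(Q_r,v)$. ∎

By the direct method, $J_{\delta,w}(Q_r,\cdot)$ has a minimizer among functions vanishing outside $Q_r$. Each cell contributes at most $1$ to the penalty, so Lemma 2.1 bounds these minimizers by $S_0$. The same bound holds on $X(\delta,w)$. Lemma 2.3 now shows that every $X(\delta,w)$ is nonempty and that $X(f)$ is compact.

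A function is *periodic* if it is invariant under a lattice of rank $d$. For periodic $v\in W^{1,p}_{\rm loc}$, let $\langle f,v\rangle$ be the mean value of $f(jv)$, and put
$$\mu(f)=\inf\{\langle f,v\rangle:\ v\text{ periodic}\}.$$
The next estimates are of a standard cut-and-paste type; compare [1].

**Lemma 2.4.** *For each $S$ there is $C$ such that* (a) *and* (b) *hold when $\|u\|_*\le S$ and $r\ge2$.*

(a) $I(Q(x,r),u)\ge\mu(f)(2r)^d-Cr^{d-1}$.

(b) *If $u$ is minimal in $Q(x,r)$, then $I(Q(x,r),u)\le\mu(f)(2r)^d+Cr^{d-1}$.*

*Moreover:*

(c) *A periodic function $u$ belongs to $X(f)$ if and only if $\langle f,u\rangle=\mu(f)$.*

(d) *The function $\mu$ is continuous on $\mathfrak A_0$.*

*Proof.* Let $\chi=\chi_{x,r-1}$. For (a), extend $\chi u$ periodically from $Q(x,r)$ and use (2.1).

For (b), choose a periodic $v$ with $\langle f,v\rangle\le\mu(f)+1/r$. By (A2), the mean of $|jv|^p$ is bounded independently of $r$. Compare $u$ with $\chi v(\cdot+h)+(1-\chi)u$ and average over $h$ in a period cell of $v$. The inner cube contributes $\langle f,v\rangle(2r-2)^d$, and the shell contributes at most $Cr^{d-1}$.

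Necessity in (c) follows from (b). Conversely, an improvement of $u$ in one cube could be repeated along a sparse sublattice of its periods, and this would lower its mean.

For $g$ near $f$, assumption (A2) holds uniformly and $\mu(g)\le g(0)$. The infimum defining $\mu(g)$ can thus be restricted to functions for which the mean of $|jv|^p$ is at most a fixed constant. Hence $|\mu(g)-\mu(f)|\le C\|g-f\|$. ∎

## 3. Structure of the proof of Theorem 1.1

We say that $w\in\mathcal L$ is *$\varepsilon$-good at $x$* if
$$\|w-u\|_{L^p(Q(x,1/\varepsilon))}<\varepsilon\quad\text{for some }u\in X(f).$$
This condition is open in $x$ and becomes weaker as $\varepsilon$ increases. Let $\mathcal V_\varepsilon$ be the open set of functions that are $\varepsilon$-good at $0$. Since $X(f)$ is compact, these sets form a base of its neighborhoods. A function $w$ is $\varepsilon$-good at $x$ exactly when $w(\cdot+x)\in\mathcal V_\varepsilon$.

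The analytic step is an extension lemma. A function that is sufficiently good on an arbitrary set can be changed off that set so as to become $\varepsilon$-good everywhere. This plays the role that the connecting lemma [20, Lemma 4.4] has in one variable. To prove it we minimize (2.2). A small penalty keeps the minimizer locally close to $X(f)$. Yet a penalty built from the modulus of Lemma 2.2, however small, forces the minimizer to follow $w$ wherever $w$ is sufficiently good.

The topological step converts parameters into spatial directions. We triangulate the parameter polyhedron and color its vertices with $d$ colors, one for each coordinate axis. To each simplex we attach a function that is good everywhere, agrees with the given family near the origin, and equals a fixed minimizer far away. The functions attached to different simplices agree near the coordinate subspace of their common face. Moving an observation window from the origin to the far region then contracts the family.

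The use of a moving window is inspired by the scanning constructions of topology and by Gromov's theory of flexible sheaves [18, 9]. No result from these sources is needed.

## 4. Proof of Theorem 1.1

**Lemma 4.1.** *If $u\in X(f)$ and $0<\delta\le\delta_0$, then $X(\delta,u)=\{u\}$.*

*Proof.* Let $v\in X(\delta,u)$. For integers $r\ge1$ put
$$s(r)=\sum_{\Pi\subset Q_r}\omega(\|v-u\|_{L^p(\Pi)}).$$
Let $\chi=\chi_{0,r}$, $v_1=\chi u+(1-\chi)v$ and $u_1=(1-\chi)u+\chi v$. We have $v_1=u$ on $Q_r$ and $|v_1-u|\le|v-u|$ everywhere. The minimality of $v$ and of $u$ gives
$$I(Q_{r+1},v)+\delta s(r)\le I(Q_{r+1},v_1),\qquad I(Q_{r+1},u)\le I(Q_{r+1},u_1).$$
Add these inequalities. The integrals over $Q_r$ cancel, and Lemma 2.2 applies to the remaining cells. We obtain
$$\delta s(r)\le s(r+1)-s(r).$$
If $s(r)>0$ for some $r$, then $s$ grows exponentially. But $s(r)\le(2r)^d\sup\omega$. Hence $s\equiv0$ and $v=u$. ∎

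**Lemma 4.2.** *For each $\varepsilon>0$ there is $\eta(\varepsilon)\in(0,\varepsilon)$ with the following property. For each $w\in\mathcal L$ there is $\tilde w\in\mathcal L$ that is $\varepsilon$-good at every point and equals $w$ on the set where $w$ is $\eta(\varepsilon)$-good.*

*Proof.* First, there is $\delta\in(0,\delta_0]$ such that, for all $w$, each $v\in X(\delta,w)$ is $\varepsilon/2$-good everywhere. Otherwise there are $\delta_i\to0$ and $v_i\in X(\delta_i,w_i)$ that fail to be $\varepsilon/2$-good at points $x_i$. After integer translations, $x_i\in[0,1]^d$. By Lemma 2.3 a subsequence of $v_i$ converges to an element of $X(f)$, a contradiction.

Fix this $\delta$ and put $\beta=(\varepsilon/2)(2/\varepsilon+2)^{-d}$. We claim that there is $\eta\in(0,\varepsilon)$ such that
$$\|v-w\|_{L^p(\Pi)}<\beta \tag{4.1}$$
whenever $v\in X(\delta,w)$ and $w$ is $\eta$-good at some point of the cell $\Pi$.

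Otherwise take counterexamples $v_i,w_i$ with $\eta_i\to0$ and $\Pi=[0,1]^d$. By compactness of $X(f)$, we may assume that $w_i\to u\in X(f)$. By Lemmas 2.3 and 4.1, a subsequence of $v_i$ also converges to $u$. This is a contradiction, and the claim follows.

Given $w$, choose $v\in X(\delta,w)$. Let $\tilde w=w$ on the open set where $w$ is $\eta$-good, and $\tilde w=v$ elsewhere. By (4.1), $\|\tilde w-v\|_{L^p(\Pi)}<\beta$ for all cells. Thus $\|\tilde w-v\|_{L^p(Q(x,1/\varepsilon))}\le\varepsilon/2$ for all $x$, and $\tilde w$ is $\varepsilon$-good everywhere. ∎

*Proof of Theorem 1.1.* Choose $\varepsilon$ with $\mathcal V_\varepsilon\subset\mathcal V$. Define
$$\varepsilon_d=\varepsilon/2,\qquad \varepsilon_{k-1}=\eta(\varepsilon_k)/2\quad(1\le k\le d),$$
$$\ell=1/\varepsilon_0,\qquad L_k=(d+1-k)\ell\quad(0\le k\le d),\qquad R=2L_0+2.$$
We take $\mathcal W=\mathcal V_{1/L_0}$.

Let $Z$ be a compact polyhedron of dimension at most $d-1$, and let $\gamma:Z\to\mathcal W$ be continuous. Put $\bar\gamma(t)=\mathbf 1_{Q_{R/2}}\gamma(t)$. Triangulate $Z$ so finely that
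$$\|\bar\gamma(t)-\bar\gamma(t')\|_{L^p(\mathbb R^d)}<\varepsilon_0 \tag{4.2}$$
when $t,t'$ lie in a common simplex.

Pass to the barycentric subdivision, and give the barycenter of each original $j$-simplex the color $j+1$. The vertices of a simplex $\sigma$ of the subdivision have distinct colors. Denote the set of these colors by $c(\sigma)\subset\{1,\dots,d\}$. We count the empty set as a face of every simplex.

For $A\subset\{1,\dots,d\}$ put
$$E_A(L)=\{x:\ |x_i|\le L\text{ for all }i\notin A\}\ \cup\ \{x:\ |x|_\infty\ge R-L\}.$$
These sets increase with $L$ and satisfy
$$E_A(L)\cap E_B(L)=E_{A\cap B}(L), \tag{4.3}$$
$$Q(x,\ell)\subset E_A(L_{k-1})\quad\text{for }x\in E_A(L_k). \tag{4.4}$$

Fix $u_0\in X(f)$ and let $a_\emptyset=\mathbf 1_{\mathbb R^d\setminus Q_{R/2}}u_0$. The function $a_\emptyset+\bar\gamma(t)$ equals $\gamma(t)$ on $Q_{L_0}$, and equals $u_0$ where $|x|_\infty\ge R-L_0$. By (4.4) and the choice of $\mathcal W$,
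$$a_\emptyset+\bar\gamma(t)\ \text{ is }\varepsilon_0\text{-good on }E_\emptyset(L_1)\ \text{ for all }t\in Z. \tag{4.5}$$

For each simplex $\sigma$ with $k\ge1$ vertices we construct $a_\sigma\in\mathcal L$ such that:

(a) $a_\sigma=a_\tau$ on $E_{c(\tau)}(L_k)$ for each face $\tau$ of $\sigma$;

(b) $a_\sigma+\bar\gamma(t)$ is $2\varepsilon_k$-good everywhere whenever $t$ lies in a simplex containing $\sigma$.

Suppose this has been done for simplices with fewer than $k$ vertices. Let $\tau,\tau'$ be proper faces of $\sigma$. Since $c(\tau)\cap c(\tau')=c(\tau\cap\tau')$, property (a) and (4.3) give
$$a_\tau=a_{\tau\cap\tau'}=a_{\tau'}\quad\text{on }E_{c(\tau)}(L_{k-1})\cap E_{c(\tau')}(L_{k-1}).$$
Hence there is $a\in\mathcal L$ that equals $a_\tau$ on $E_{c(\tau)}(L_{k-1})$ for every proper face $\tau$.

Choose $t_\sigma\in\sigma$ and put $w=a+\bar\gamma(t_\sigma)$. If $x\in E_{c(\tau)}(L_k)$, then $w=a_\tau+\bar\gamma(t_\sigma)$ on $Q(x,\ell)$ by (4.4). By (b), or by (4.5) if $\tau$ is empty, $w$ is $2\varepsilon_{k-1}$-good at $x$.

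Since $2\varepsilon_{k-1}=\eta(\varepsilon_k)$, Lemma 4.2 gives a function $\tilde w$ that is $\varepsilon_k$-good everywhere and equals $w$ on all these sets $E_{c(\tau)}(L_k)$. Put $a_\sigma=\tilde w-\bar\gamma(t_\sigma)$. Then (a) holds, and (b) follows from (4.2). This completes the construction.

Let $b:Z\to\mathbb R^d$ be affine on each simplex and send each vertex of color $i$ to $dR\,e_i$, where $e_1,\dots,e_d$ is the standard basis. Then $|b(t)|_\infty\ge R$. For $t\in\sigma$ and $s\in[0,1]$ define
$$h(t,s)=\mathbf 1_{Q_\ell}\cdot\big(a_\sigma+\bar\gamma(t)\big)(\,\cdot+sb(t)).$$
Let $\tau$ be the smallest simplex containing $t$. The coordinates of $b(t)$ with indices outside $c(\tau)$ vanish, so $Q(sb(t),\ell)\subset E_{c(\tau)}(L_d)$. By (a), the definition of $h(t,s)$ does not depend on $\sigma$.

Translations act continuously on $\mathcal L$, so $h$ is continuous on each $\sigma\times[0,1]$, and hence on $Z\times[0,1]$. By (b) and the inequality $\ell\ge1/\varepsilon$, it takes values in $\mathcal V_\varepsilon$.

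We have $h(t,0)=\mathbf 1_{Q_\ell}\gamma(t)$. The straight segment joining this function to $\gamma(t)$ lies in $\mathcal V_\varepsilon$. At the other end, $Q(b(t),\ell)\subset E_\emptyset(L_d)\setminus Q_{R/2}$, and so
$$h(t,1)=\mathbf 1_{Q_\ell}\,u_0(\,\cdot+b(t)).$$
The maps $t\mapsto\mathbf 1_{Q_\ell}u_0(\,\cdot+sb(t))$, $0\le s\le1$, take values in $\mathcal V_\varepsilon$ and join this map to a constant one. The theorem is proved. ∎

## 5. Proof of Theorem 1.2

Let $p>d\ge2$ and $f\in\mathfrak A$. By equicontinuity, the evaluation $u\mapsto u(0)$ is continuous on $X(f)$. Its image $M(f)$ is compact and is the union of the ranges of all entire minimizers.

**Lemma 5.1.** *Let $O\subset\mathbb R^n$ be an open neighborhood of $M(f)$.*

(a) *If $j\le d-1$ and $\gamma:\mathbb S^j\to X(f)$ is continuous, then $t\mapsto\gamma(t)(0)$ is contractible in $O$.*

(b) *Let $\alpha$ be a smooth closed complex $1$-form on $O$, and let $u\in X(f)$. There is a bounded $\varphi\in W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb C)$ with $\partial_j\varphi=\alpha(u)\partial_ju$ for all $j$.*

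*Proof.* By the Tietze theorem, evaluation extends to a continuous map $e:\mathcal L\to\mathbb R^n$. Apply Theorem 1.1 with $\mathcal V=e^{-1}(O)$. This proves (a).

It also shows that the integral of $\alpha$ along $e\circ\gamma$ vanishes for every loop $\gamma$ in $\mathcal W$. Here integrals of a closed form along continuous paths are defined by local primitives. Since $\mathcal W$ is locally path connected, integration gives a continuous function $F$ on $\mathcal W$ that is locally the composition of $e$ with a primitive of $\alpha$. The function $F$ is bounded on $X(f)$. Take $\varphi(x)=F(u(\cdot+x))$. ∎

**Lemma 5.2.** *If $M(f)$ has zero two-dimensional Hausdorff measure, then every minimum point of $f(\cdot,0)$, viewed as a constant function, belongs to $X(f)$.*

*Proof.* Fix $u\in X(f)$. Let $\mathcal Z$ be the space of complex $1$-forms $\alpha=\sum\alpha_l\,dy_l$ with coefficients in $C(M(f))$ for which
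$$\lim_{r\to\infty}r^{-d}\int_{Q_r}\alpha(u)\partial_ju\,dx=0,\qquad j=1,\dots,d.$$
This space is closed under uniform limits and complex conjugation. By Lemma 5.1(b), it contains all forms that are smooth and closed near $M(f)$.

We use the Hartogs–Rosenthal theorem [7]: on a compact subset of $\mathbb C$ of zero area, every continuous function is a uniform limit of rational functions with poles off that set.

If $\pi:\mathbb R^n\to\mathbb C$ is real linear, then $\pi(M(f))$ has zero area. For rational $\psi$ with poles off this set, the form $\psi(\pi)\,d\pi$ is closed near $M(f)$. Hence $\psi(\pi)\,d\pi$ and $\psi(\pi)\,d\bar\pi$ belong to $\mathcal Z$ for every continuous $\psi$.

Taking $\pi(y)=\xi\cdot y+iy_l$, we find that $e^{i\xi\cdot y}dy_l\in\mathcal Z$ for all $\xi\in\mathbb R^n$ and all $l$. By the Stone–Weierstrass theorem, $\mathcal Z$ contains every continuous form.

Let $\varepsilon>0$, and let $q_0$ be a subgradient of $f(y_0,\cdot)$ at $0$. By continuity and (A2), the inequality $f(y,P)\ge f(y,0)+q_0:P-\varepsilon$ holds for all $P$ and all $y$ near $y_0$. A partition of unity gives a continuous matrix function $q$ on $M(f)$ with
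$$f(y,P)\ge f(y,0)+q(y):P-\varepsilon .$$
Average this along $u$ over $Q_r$ and let $r\to\infty$. The mean of $q(u):\nabla u$ tends to zero, so Lemma 2.4(b) gives $\mu(f)\ge\min f(\cdot,0)-\varepsilon$. The assertion follows from Lemma 2.4(c). ∎

*Proof of Theorem 1.2.* Each $u\in X(f)$ is a $(T,S_0)$-solution for every $T$. The turnpike property therefore implies
$$\overline{u(\mathbb R^d)}=H(f)=M(f)\qquad\text{for all }u\in X(f). \tag{5.1}$$
If $H(f)$ has zero two-dimensional measure, then $X(f)$ contains a constant by Lemma 5.2. Hence $H(f)$ is a point.

Suppose that $u=U(\Lambda\,\cdot)$ is a crystal. By (5.1), $M(f)=U(\mathbb T^m)$. The first component of $U^{-1}$ extends to a continuous map from an open neighborhood $O$ of $M(f)$ to $\mathbb R/\mathbb Z$. Choose $b$ with $\Lambda b=e_1$. Then $s\mapsto u(\cdot+sb)$, $0\le s\le1$, is a loop in $X(f)$. Its evaluation at $0$ is $s\mapsto U(se_1)$, whose image in $\mathbb R/\mathbb Z$ has degree one. This contradicts Lemma 5.1(a). ∎

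## 6. Proof of Theorem 1.3

We first continue the crystal as a critical point. We then prove its minimality by the classical method of adding a null Lagrangian.

After a linear change of $x$, we may assume that $\Lambda x=(x_1,\dots,x_m)$. Put $\Sigma=U(\mathbb T^m)$. In a tubular neighborhood $O$ of $\Sigma$ write
$$y=U(\theta(y))+\rho(y),$$
where $U(\theta(y))$ is the nearest point of $\Sigma$.

Choose a smooth compactly supported matrix function $P_0$ with $P_0\circ U=DU\Lambda$. Choose a smooth function $\phi$ that is positive off $\Sigma$, equals $|\rho|^2$ near $\Sigma$, and equals $|y|^p$ for large $|y|$. Define
$$\Phi(y,P)=\phi(y)+\big(1+|P-P_0(y)|^2\big)^{p/2}-1. \tag{6.1}$$
Then $\Phi\in\mathfrak A_\infty$ is nonnegative and vanishes exactly on
$$\Sigma^1=\{(U(\theta),DU(\theta)\Lambda):\ \theta\in\mathbb T^m\}.$$
Fix $r>0$ and put $g_0=f+r\Phi$.

For $V\in C^1(\mathbb T^m;\mathbb R^n)$ and $A\in\mathbb R^{m\times d}$ set
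$$\mathcal J_g(V,A)=\int_{\mathbb T^m}g(V,DV\,A)\,d\theta .$$
If $A$ has rank $m$, this is the mean of $g$ along the periodic function $V(Ax)$. By Lemma 2.4(c), $(U,\Lambda)$ is a local minimum of $\mathcal J_f$. It also minimizes $\mathcal J_\Phi$.

**Lemma 6.1.** *For $g$ near $g_0$ in $\mathfrak A_2$, the functional $\mathcal J_g$ has a critical point $(V,A)$ with $V\in C^{1,3/4}$. It can be chosen so that $(V,A)\to(U,\Lambda)$ in $C^1\times\mathbb R^{m\times d}$ as $g\to g_0$.*

*Proof.* Let $\mathcal Q$ be the second variation of $\mathcal J_{g_0}$ at $(U,\Lambda)$, extended to $H^1\times\mathbb R^{m\times d}$. The second variation of $\mathcal J_f$ is nonnegative. Thus, for $Y=(\xi,L)$,
$$\mathcal Q(Y,Y)\ge r\int\Big(2|D\rho(U)\xi|^2+p\,|D\xi\,\Lambda+DU\,L-DP_0(U)\xi|^2\Big)d\theta. \tag{6.2}$$
If the right side vanishes, then $\xi=DU\zeta$ for some $\zeta\in H^1(\mathbb T^m;\mathbb R^m)$. Differentiating the identity $P_0\circ U=DU\Lambda$ reduces the second condition to $D\zeta\,\Lambda+L=0$. Integration gives $L=0$, and then $\zeta$ is constant.

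By (6.2) and Rellich's theorem, $\mathcal Q$ is therefore coercive on
$$\mathcal H_0=\Big\{(\xi,L):\ \int\xi\cdot DU\lambda\,d\theta=0\text{ for all }\lambda\in\mathbb R^m\Big\}.$$

A triple $F=(F_0,F_1,F_2)$, with $F_2$ a constant matrix, acts on $Y'=(\xi',L')$ by
$$F[Y']=\int(F_0\cdot\xi'+F_1:D\xi')\,d\theta+F_2:L'.$$
By the Lax–Milgram theorem there is a unique $Y=\mathcal SF\in\mathcal H_0$ such that, for some $\lambda\in\mathbb R^m$,
$$\mathcal Q(Y,Y')+F[Y']=\int DU\lambda\cdot\xi'\,d\theta\qquad\text{for all }Y'.$$
The $H^1$ norm of $Y$ and $|\lambda|$ are bounded by $C\|F\|_{L^2}$. The equation for $\xi$ is a strongly elliptic system in divergence form with smooth coefficients. The Schauder estimates [8, Ch. 5] give
$$\|\mathcal SF\|_{C^{1,3/4}}\le C\|F\|_{C^{3/4}}.$$

The derivative of $\mathcal J_g$ at $(V,A)=(U,\Lambda)+Y$ is represented by
$$F^g(Y)=\Big(g_y,\ g_PA^{\mathsf T},\ \int DV^{\mathsf T}g_P\,d\theta\Big),$$
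where the derivatives of $g$ are taken at $(V,DV\,A)$. The triple $F^{g_0}(0)$ acts as zero, and $DF^{g_0}(0)Y$ acts as $\mathcal Q(Y,\cdot)$. Consider the map
$$Y\mapsto\mathcal S\big(F^g(Y)-F^{g_0}(0)-DF^{g_0}(0)Y\big).$$
If $\|Y\|_{C^{1,3/4}}\le s\le1$, its image has norm at most $C(s^2+\|g-g_0\|_{C^2})$, the last norm being taken on a fixed ball. Thus, for any small $s$ and all $g$ sufficiently near $g_0$, the map preserves the closed ball of radius $s$.

This ball is convex and compact in the $C^1$ topology. The map is continuous from $C^1$ to $H^1$, and these topologies agree on the ball. Schauder's fixed point theorem gives $(V,A)$ with
$$D\mathcal J_g(V,A)[Y']=\int DU\lambda\cdot\xi'\,d\theta.$$

It remains to show that $\lambda=0$. Put $V_t=V(\cdot+t\lambda)$. Since $\|V_t-V\|_{C^1}=O(|t|^{3/4})$ and $g\in C^2$,
$$0=\mathcal J_g(V_t,A)-\mathcal J_g(V,A)=t\int DU\lambda\cdot DV\lambda\,d\theta+o(t).$$
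For small $s$ the integral is at least $c|\lambda|^2$ with $c>0$. Hence $\lambda=0$. ∎

*Proof of Theorem 1.3.* Take $(V,A)$ from Lemma 6.1. For $g$ near $g_0$, the map $V$ is an embedding and $A$ has rank $m$. We show that $V(Ax)$ minimizes the mean of $g$. Below, $\kappa$ denotes a positive quantity that tends to zero as $g\to g_0$. The constants multiplying $\kappa$ do not depend on $g$.

*Step 1. A change of variables.* Fix $\chi_0\in C_c^\infty(O)$ equal to $1$ near $\Sigma$. Put
$$\Psi(y)=y+\chi_0(y)(V-U)(\theta(y)),\qquad B=\mathrm{Id}+\Lambda^{\mathsf T}(A-\Lambda).$$
For $g$ near $g_0$, $\Psi$ is a $C^1$ diffeomorphism and $B$ is invertible. Both are close to the identity, and $\Psi\circ U=V$, $\Lambda B=A$. Define
$$R(y,P)=g(\Psi(y),D\Psi(y)PB)-g_0(y,P).$$
By (A3) for $g_0$,
$$|R(z)|\le\kappa(1+|z|^p). \tag{6.3}$$
The map $w\mapsto\Psi(w(B\,\cdot))$ is a bijection of the set of periodic $W^{1,p}_{\rm loc}$ functions. It sends $U(\Lambda\,\cdot)$ to $V(A\,\cdot)$, and
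$$\langle g,\Psi(w(B\,\cdot))\rangle=\langle g_0+R,w\rangle.$$
It therefore suffices to prove that $U(\Lambda\,\cdot)$ minimizes the mean of $g_0+R$.

For $y\in O$ put
$$E=D\theta(y)P-\Lambda,\qquad G=D\rho(y)P,\qquad q=(\rho,E,G).$$
Then $P=DU(\theta)(\Lambda+E)+G$, and $q$ vanishes on $\Sigma^1$. For $y$ near $\Sigma$ we have $R=\hat R(\theta,q)$, where
$$\hat R(\theta,q)=g\big(V(\theta)+\rho,\,[DV(\theta)(\Lambda+E)+G]B\big)-g_0\big(U(\theta)+\rho,\,DU(\theta)(\Lambda+E)+G\big).$$
This formula defines $\hat R$ for arbitrary $\rho,E,G$. For $|q|\le1$, its derivatives in $q$ of order at most two are $O(\kappa)$, uniformly in $\theta$. Hence
$$\hat R=h(\theta)+b_0(\theta)\cdot\rho+e(\theta):E+b(\theta):G+O(\kappa|q|^2), \tag{6.4}$$
with continuous coefficients of size $O(\kappa)$.

*Step 2. Relations between the coefficients.* Let $b_1,\dots,b_d$ be the columns of $b$. Put $\bar h=\int h\,d\theta$ and $\sigma=e-(h-\bar h)\Lambda$. Write $\partial_j=\partial/\partial\theta_j$ for $j\le m$ and $\partial_j=0$ for $j>m$. We claim that, in the sense of distributions,
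$$b_0=\sum_{j=1}^d\partial_jb_j,\qquad\sum_{j=1}^d\partial_j\sigma_{ij}=0,\qquad\int\sigma_{ij}\,d\theta=0. \tag{6.5}$$

For smooth $\nu:\mathbb T^m\to\mathbb R^n$,
$$\int\hat R(\theta,t\nu,0,tD\nu\,\Lambda)\,d\theta=\mathcal J_g(V+t\nu,A)-\mathcal J_{g_0}(U+t\nu,\Lambda).$$
The derivative at $t=0$ vanishes. This is the first relation.

Next let $\psi_t=\mathrm{id}+t\zeta$ and $\Lambda_t=\Lambda+tL$, with $\zeta:\mathbb T^m\to\mathbb R^m$ smooth and $L$ constant. Then
$$\int\hat R(\psi_t,0,D\psi_t\Lambda_t-\Lambda,0)\,d\theta=\mathcal J_g(V\circ\psi_t,\Lambda_tB)-\mathcal J_{g_0}(U\circ\psi_t,\Lambda_t).$$
The arguments on the right are within $O(|t|^{3/4})$ of critical points in the $C^1$ norm. Thus the right side is $\bar h+O(|t|^{3/2})$. By (6.4) and a change of variables in the term $h\circ\psi_t$, the left side is
$$\bar h+t\int\big(e:(D\zeta\,\Lambda+L)-h\operatorname{div}\zeta\big)\,d\theta+o(t).$$
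The integral must vanish for all $\zeta$ and $L$. This gives the other two relations.

*Step 3. A null Lagrangian.* We construct a continuous function $N(y,P)$ such that
$$|N|\le C\kappa(1+|P|^d),\qquad\langle N,w\rangle=0\ \text{ for all periodic }w\in W^{1,p}_{\rm loc}, \tag{6.6}$$
and, in a fixed neighborhood of $\Sigma^1$,
$$R-\bar h-N=O(\kappa|q|^2). \tag{6.7}$$

On $\mathbb T^m\times\mathbb R^{d-m}$, with coordinates $s$, put
$$\Omega=ds_1\wedge\dots\wedge ds_d,\qquad\Omega_j=\iota_j\Omega,\qquad\Omega_{jl}=\iota_l\iota_j\Omega,$$
where $\iota_j$ is contraction with $\partial/\partial s_j$. These forms satisfy
$$ds_k\wedge\Omega_j=\delta_{kj}\Omega,\qquad ds_k\wedge\Omega_{jl}=\delta_{kl}\Omega_j-\delta_{kj}\Omega_l.$$
Pull them back to $\mathbb R^d\times O$ by $s=(\theta(y),x_{m+1},\dots,x_d)$. Put $\vartheta_i=d\theta_i-dx_i$ for $i\le m$.

Let $\Delta^{-1}$ be the inverse Laplacian on functions of mean zero on $\mathbb T^m$. The operators $\partial_l\Delta^{-1}$ have integrable kernels, so they are bounded in the uniform norm. Define
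$$\Xi=\sum_j\big(\partial_j\Delta^{-1}(h-\bar h)+b_j\cdot\rho\big)\Omega_j-\sum_{i,j,l}\big(\partial_l\Delta^{-1}\sigma_{ij}\big)\,\vartheta_i\wedge\Omega_{jl},$$
$$\Theta=(h-\bar h+b_0\cdot\rho)\,\Omega+\sum_j(b_j\cdot d\rho)\wedge\Omega_j+\sum_{i,j}\sigma_{ij}\,\vartheta_i\wedge\Omega_j,$$
where $1\le i\le m$ and $1\le j,l\le d$. If the coefficients are smooth, (6.5) gives $d\Xi=\Theta$.

Let $N(w,\nabla w)\,dx$ be the pullback under $x\mapsto(x,w(x))$ of the $d$-form $\chi_0\Theta+d\chi_0\wedge\Xi$, extended by zero. Its coefficients are $O(\kappa)$ and do not depend on $x$. This gives the bound in (6.6).

For smooth coefficients the form equals $d(\chi_0\Xi)$. Stokes' theorem on a period torus then gives $\langle N,w\rangle=0$ for smooth periodic $w$. Mollification in $\theta$ preserves (6.5) and approximates all coefficients uniformly. Since $p>d$, approximation of $w$ in $W^{1,p}$ completes the proof of (6.6).

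For $|q|\le1$, the pullbacks of $\Omega$, $\vartheta_i\wedge\Omega_j$ and $d\rho\wedge\Omega_j$ have the respective densities
$$1+\Lambda:E+O(|q|^2),\qquad E_{ij}+O(|q|^2),\qquad G_j+O(|q|^2),$$
where $G_j$ is the $j$th column of $G$. Hence, near $\Sigma^1$,
$$N=h-\bar h+b_0\cdot\rho+\big(\sigma+(h-\bar h)\Lambda\big):E+b:G+O(\kappa|q|^2).$$
Together with (6.4), this proves (6.7).

*Step 4. Minimality.* In a fixed small neighborhood of $\Sigma^1$ we have $\Phi\ge c|q|^2$, and outside it $\Phi\ge c(1+|z|^p)$, for some $c>0$. By (6.3), (6.6) and (6.7), for $g$ sufficiently near $g_0$,
$$r\Phi+R\ge\bar h+N\quad\text{everywhere}.$$
Consequently, for every periodic $w$,
$$\langle g_0+R,w\rangle\ge\langle f,w\rangle+\bar h\ge\mu(f)+\bar h.$$
Along $w=U(\Lambda\,\cdot)$ we have $\Phi=0$ and $R=h(\theta)$, so equality holds. By Step 1 and Lemma 2.4(c), $V(A\,\cdot)$ is a crystal of $g$. ∎

## 7. Proof of Theorem 1.4

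(i) Let $n=1$. By Lemma 5.2, every minimum point of $f(\cdot,0)$ belongs to $X(f)$. If $f$ has the turnpike property, (5.1) shows that there is only one such point.

Conversely, let $y_0$ be the only minimum point. Suppose that $v\in X(f)$ and $y_1=\sup v>y_0$. We use the identity
$$I^f(Q,\min\{u,w\})+I^f(Q,\max\{u,w\})=I^f(Q,u)+I^f(Q,w),$$
familiar from Moser's theory of scalar minimizers [15]. Let $(x_i)$ be dense in $\mathbb R^d$. Put $v_i=v(\cdot+x_i)$, $Q=Q_{r+1}$, and
$$w_0=y_1-(y_1-y_0)\chi_{0,r},\qquad w_i=\max\{w_{i-1},v_i\}.$$
Outside $Q$ we have $\min\{w_{i-1},v_i\}=v_i$. The identity and the minimality of $v_i$ give $I^f(Q,w_i)\le I^f(Q,w_{i-1})$.

Thus the $w_i$ are bounded in $W^{1,p}(Q)$, and they increase to the constant $y_1$. By lower semicontinuity, for $r\ge1$,
$$f(y_1,0)|Q|\le I^f(Q,w_0)\le f(y_0,0)|Q|+Cr^{d-1}.$$
For large $r$ this contradicts the uniqueness of $y_0$. The infimum of $v$ is treated in the same way, so $X(f)=\{y_0\}$.

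Suppose that the turnpike property fails with $H(f)=\{y_0\}$. Then there are $\varepsilon,K>0$, $(T_i,K)$-solutions $u_i$, and points $x_i\in Q_{T_i}$ whose distance from $\partial Q_{T_i}$ tends to infinity, such that $|u_i(x_i)-y_0|>\varepsilon$. By Lemmas 2.1 and 2.3 and equicontinuity, a subsequence of $u_i(\cdot+x_i)$ converges locally uniformly to $y_0$. This is a contradiction.

Finally, for each integer $i\ge1$, consider the integrands for which the minimum set of $f(\cdot,0)$ has diameter less than $1/i$. They form an open subset of $\mathfrak A_k$, by continuity and (A2). This subset is dense, as one sees by subtracting a small multiple of a smooth bump concentrated near a minimum point. This proves genericity.

(ii) Take $m=1$, $\Lambda x=x_1$ and $U(\theta)=(\cos2\pi\theta,\sin2\pi\theta,0,\dots,0)$. Let $f$ be the integrand (6.1) built from these data. It is nonnegative and vanishes along $U(x_1)$, so this function is a smooth crystal of $f$.

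Theorem 1.3 gives an open subset of $\mathfrak A_2$ that contains a smooth integrand and consists of integrands with crystals. Its intersection with $\mathfrak A_k$ is open and nonempty. By Theorem 1.2, none of its elements has the turnpike property. ∎

## 8. Proof of Theorem 1.5

For each open ball $B\subset\mathbb R^n$ with rational center and radius, choose a smooth $\phi_B\ge0$ that is positive exactly on $B$. By Lemma 2.4(d), the set
$$\mathcal G_B=\{f\in\mathfrak A_k:\ \mu(f+\phi_B)>\mu(f)\}$$
is open. The union of $\mathcal G_B$ with the interior of its complement is open and dense. Let $f$ belong to all these unions. Call $B$ *essential* if $f\in\mathcal G_B$, and *inessential* otherwise.

Let $u$ be a $(T,K)$-solution with $T\ge2$. The constants below may depend on $f,K,B$, but not on $T$ or $u$.

Suppose that $B$ is essential. Apply Lemma 2.4(a) to $f+\phi_B$ and Lemma 2.4(b) to $f$. For all sufficiently large $l$ and all $Q(x,l)\subset Q_T$, we obtain
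$$\int_{Q(x,l)}\phi_B(u)\ge\big(\mu(f+\phi_B)-\mu(f)\big)(2l)^d-Cl^{d-1}>0. \tag{8.1}$$

Suppose that $B$ is inessential. Then $f-s\phi_B\notin\mathcal G_B$ for some $s\in(0,1)$, and so
$$\mu(f-s\phi_B)\ge\mu(f+(1-s)\phi_B)\ge\mu(f).$$
Lemma 2.4 now gives
$$s\int_{Q_T}\phi_B(u)=I^f(Q_T,u)-I^{f-s\phi_B}(Q_T,u)\le CT^{d-1}. \tag{8.2}$$

Let $H(f)$ be the complement of the union of the inessential balls. It is closed, and every rational ball meeting it is essential.

Take $u_0\in X(f)$. By (8.1), $H(f)$ lies in the closure of the range of $u_0$, so it is compact. If it were empty, finitely many inessential balls would cover that closure. Then (8.2) would give $T^d\le CT^{d-1}$ for all large $T$. Hence $H(f)\ne\emptyset$.

Fix $\varepsilon,K>0$. Cover $H(f)$ by finitely many rational balls of diameter less than $\varepsilon$ that meet it. By (8.1) there is $l\ge2$ such that, for all $(T,K)$-solutions $u$ and all $x\in Q_{T-l}$, every point of $H(f)$ is within $\varepsilon$ of $u(Q(x,l))$.

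All these solutions take values in one compact set. Its points at distance at least $\varepsilon/2$ from $H(f)$ are covered by finitely many inessential balls. By (8.2), the set
$$E=\{x\in Q_T:\ u(x)\text{ is at distance at least }\varepsilon/2\text{ from }H(f)\}$$
has measure at most $CT^{d-1}$.

By equicontinuity, there is $\varrho\in(0,1)$, depending only on $f,K,\varepsilon$, such that $u$ oscillates by less than $\varepsilon/2$ on each cube $Q(x',\varrho)$.

If (1.1) fails at $x\in Q_{T-l}$, then $u(x')$ is at distance greater than $\varepsilon$ from $H(f)$ for some $x'\in Q(x,l)$. Hence $|E\cap Q(x,l+1)|\ge\varrho^d$. By Fubini's theorem, the set of such $x$ has measure at most
$$\varrho^{-d}(2l+2)^d|E|\le C'T^{d-1}.$$
The theorem is proved. ∎

## 9. Examples

**Example 1.** Consider the integrand (6.1) associated with the unit circle, as in Section 7. For $d=1$, every trajectory of finite cost on a half-line has the circle as its limit set. The circle is therefore a turnpike by [20, Theorem 1.2]. Now let $p>d\ge2$ and $n=2$. Lemma 5.1(a), applied to the complement of a point, shows that every point of the unit disk is a value of an entire minimizer. There is no turnpike.

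**Example 2.** Let $n=1$, $p=2$ and $f=|P|^2+W(y)$. Let $W$ be smooth, equal to $(1-y^2)^2$ on $[-2,2]$, positive elsewhere, and equal to $y^2$ for large $|y|$. Entire minimizers are bounded and continuous by elliptic regularity, and the argument of Section 7 gives $|u|\le1$.

For $d\le7$, Savin's theorem [17] states that such minimizers are functions of a single linear coordinate. Thus $X(f)$ consists of $\pm1$ and the functions $\tanh(\nu\cdot x-s)$, with $|\nu|=1$ and $s\in\mathbb R$. This set is homeomorphic to $\mathbb S^d$. Hence the bound $d-1$ in Theorem 1.1 is sharp for these $d$.

**Example 3.** Let $p>1$ and let $f\in\mathfrak A$ be nonnegative. Suppose that the zero set of $f(\cdot,0)$ is a compact submanifold $\Sigma$ with $\pi_j(\Sigma)\ne0$ for some $j\le d-1$. By Lemma 2.4(c), the constants in $X(f)$ are exactly the points of $\Sigma$. Theorem 1.1 shows that $X(f)\ne\Sigma$, so a nonconstant entire minimizer exists. The integrand may be anisotropic, nonsmooth, and degenerate along $\Sigma$.

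**Example 4.** Let $d=n=p=2$ and $f=\frac12|P|^2+W(y)\in\mathfrak A$, where $W\ge0$ is of class $C^2$ with bounded second derivatives. Suppose that finitely many minimizing heteroclinic orbits, together with the zeros of $W$ that they join, form a Jordan curve.

Regard these orbits as functions of $x_1$. By Fubini's theorem they belong to $X(f)$. Their translates, together with the constant limits, form a loop in $X(f)$. Elliptic regularity makes $X(f)$ equicontinuous, so the proof of Lemma 5.1(a) applies. Every point enclosed by the curve is therefore a value of an entire minimizer. For three nondegenerate wells with unique connections and strict triangle inequalities, this conclusion is contained in Sandier and Sternberg [16, Section 2].

## References

1. G. Alberti, R. Choksi and F. Otto, *Uniform energy distribution for an isoperimetric problem with long-range interactions*, J. Amer. Math. Soc. 22 (2009), 569–605.
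2. N. D. Alikakos and Z. Geng, *On the triple junction problem without symmetry hypotheses*, Arch. Ration. Mech. Anal. 248 (2024).
3. G. Contreras, *Proof of the $C^2$ Mañé's conjecture on surfaces*, arXiv:2408.01009.
4. G. Contreras, J. Delgado and R. Iturriaga, *Lagrangian flows: the dynamics of globally minimizing orbits II*, Bol. Soc. Brasil. Mat. 28 (1997), 155–196.
5. B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, 2008.
6. J. Du, X. Su and P. Thieullen, *$C^2$-generic periodicity and hyperbolicity of Aubry sets*, arXiv:2612.20702.
7. T. W. Gamelin, *Uniform Algebras*, Prentice-Hall, 1969.
8. M. Giaquinta and L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.
9. M. Gromov, *Partial Differential Relations*, Springer, 1986.
10. A. Leizarowitz and V. J. Mizel, *One dimensional infinite-horizon variational problems arising in continuum mechanics*, Arch. Ration. Mech. Anal. 106 (1989), 161–194.
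11. R. Mañé, *Lagrangian flows: the dynamics of globally minimizing orbits*, Bol. Soc. Brasil. Mat. 28 (1997), 141–153.
12. N. D. Mermin, *The topological theory of defects in ordered media*, Rev. Modern Phys. 51 (1979), 591–648.
13. V. Millot and A. Pisante, *Symmetry of local minimizers for the three-dimensional Ginzburg–Landau functional*, J. Eur. Math. Soc. 12 (2010), 1069–1096.
14. P. Mironescu, *Les minimiseurs locaux pour l'équation de Ginzburg–Landau sont à symétrie radiale*, C. R. Acad. Sci. Paris Sér. I 323 (1996), 593–598.
15. J. Moser, *Minimal solutions of variational problems on a torus*, Ann. Inst. H. Poincaré Anal. Non Linéaire 3 (1986), 229–272.
16. É. Sandier and P. Sternberg, *Allen–Cahn solutions with triple junction structure at infinity*, arXiv:2305.13474.
17. O. Savin, *Regularity of flat level sets in phase transitions*, Ann. of Math. 169 (2009), 41–78.
18. G. Segal, *Configuration-spaces and iterated loop-spaces*, Invent. Math. 21 (1973), 213–221.
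19. A. J. Zaslavski, *Dynamic properties of optimal solutions of variational problems*, Nonlinear Anal. 27 (1996), 895–932.
20. A. J. Zaslavski, *Turnpike property for extremals of variational problems with vector-valued functions*, Trans. Amer. Math. Soc. 351 (1999), 211–231.
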